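\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,booktabs,float,algorithm,hyperref}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\A}{\mathcal A}
\newcommand{\U}{\mathcal U}
\newcommand{\E}{\mathbb E}
\newcommand{\Inf}{\operatorname{Inf}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Lap}{\operatorname{Lap}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\polylog}{\operatorname{polylog}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\tO}{\widetilde O}
\newcommand{\Fl}{\underline F_k}
\newcommand{\Fu}{\overline F_k}

\title{Private Continual Release on Data Streams\\ Without a Sensitivity Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

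\begin{document}
\maketitle

\begin{abstract}
The known frameworks for making streaming approximation algorithms differentially private assume that one record changes the statistic only slightly. We remove this assumption. Let $F$ be any order-invariant statistic with a tunable streaming algorithm. We give a pure $\eps$-differentially private one-pass mechanism whose error is a factor $1\pm\gamma$ together with the effect of deleting $k$ records from the actual input. If the base algorithm uses $m^{o(1)}$ bits on streams of length $m$, then both $k$ and the private space are $m^{o(1)}$. If it uses $s$ bits, both are $\tO(\sqrt{ms})$, and if it is a linear sketch, both are $\tO(s)$. The last bound is nearly optimal, since asking for $k=o(s/\log m)$ can force $\Omega(m)$ space. For monotone statistics the mechanism releases an estimate after every update, and for monotone optimization problems it also releases a solution. The main tool is a filter that delays a few records, selected by comparing memory states of the base algorithm, so that the expected answer has low sensitivity. As one consequence, unconstrained least-squares loss in fixed dimension can be tracked privately with polylogarithmic space, update time, and number of deletions.
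\end{abstract}

\section{Introduction}
A streaming algorithm reads records $e_1,\dots,e_m$ once and approximates a statistic $F$ of them in small memory. The algorithm is \emph{tunable} if its relative error can be made as small as desired by spending more memory. Most statistics studied in this model are \emph{order-invariant}: at time $t$ they depend only on the multiset $D_t$ of records seen so far. Frequency moments, regression loss, clustering cost and geometric extent are examples.

\paragraph{Differential privacy and continual release.}
When records belong to individuals, the whole sequence of published estimates should be differentially private~\cite{DMNS06,DNPR10,CSS11}. Blocki, Grigorescu, Mukherjee and Zhou~\cite{BGMZ23} showed how to privatize the final output of a tunable algorithm. Gogate, Tomashevsky and Zhou~\cite{GTZ26} showed how to privatize all of its outputs when $F$ is monotone. In both frameworks the additive error is proportional to the global sensitivity of $F$.

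Many basic statistics have very large sensitivity. One observation can move the least-squares loss across almost its entire range, so the additive error obtained for regression in~\cite{GTZ26} exceeds the largest possible loss. Their errors for clustering and union volume scale with the most extreme record that could appear, whether or not it does.

Without a memory limit there is a good remedy. Define
\[
\Fl(X)=\min_{S\subseteq X,\ |S|\le k}F(X-S),\qquad
\Fu(X)=\max_{S\subseteq X,\ |S|\le k}F(X-S).
\]
For any $F$ with finite range, one can privately output a value in $[\Fl(X),\Fu(X)]$ with $k$ logarithmic in the size of the range~\cite{FDY22,LRSS25}. These mechanisms keep the dataset and evaluate $F$ on about $m^k$ subsets of it. Steinke and Steinke~\cite{SS26} proved that a mechanism using $F$ as an oracle needs $(m/k)^{\Omega(1/\eps)}$ evaluations. Running one copy of a streaming algorithm per evaluation therefore takes more than linear space when $\eps$ is small and $k\le m^{0.99}$. This leaves the following question.

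\begin{quote}
\textit{Is a small-space approximation algorithm enough, with no assumption on sensitivity, to obtain an accurate private algorithm in small space?}
\end{quote}

\subsection{Main Result}
The answer is yes for every order-invariant statistic with a tunable algorithm. Write $s(\alpha)$ for the space of the base algorithm at accuracy $\alpha$, and $\U$ for the universe of records. Definitions appear in Section~\ref{sec:prelim}, and exact parameters in Section~\ref{sec:framework}.

\begin{theorem}\label{thm:intro}
Let $F$ be an order-invariant statistic with values in $[0,M]$ and a tunable streaming algorithm, and let $\eps,\gamma,\beta\in(0,1]$. There are $P=\poly(1/\eps,1/\gamma,\log M,\log(m/\beta))$, $\alpha\ge1/P$, and $2\le K\le Ps$, where $s=s(\alpha)$, with the following property. Let $L\ge1$ be an integer with $K^{L(L-1)/2}\le m$, and put
\[
b=m^{1/L}K^{(L-1)/2},\qquad k=\min\{K^L,\,2Lb\}.
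\]
Then there is a one-pass mechanism satisfying:
\begin{enumerate}
\item \textbf{Privacy.} Its entire output is $\eps$-differentially private.
\item \textbf{Accuracy.} If $F$ is monotone, it releases $V_1,\dots,V_m$, and with probability at least $1-\beta$, for all $t$,
\[
(1-\gamma)\Fl(D_t)-\gamma\ \le\ V_t\ \le\ (1+\gamma)F(D_t)+\gamma .
\]
For general $F$ it releases only $V_m$, which satisfies the same bounds with $\Fu$ in place of $F$ on the right.
\item \textbf{Space.} It uses at most $P\cdot(b\log|\U|+s)$ bits.
\end{enumerate}
If the base algorithm is a linear sketch, the same holds with $k=b=K$.
\end{theorem}

The additive $\gamma$ only fixes a unit, and can be reduced by rescaling $F$. Table~\ref{tab:regimes} lists the main regimes.

\begin{table}[H]
\centering
\caption{Consequences of Theorem~\ref{thm:intro} when $1/\eps$, $1/\gamma$, $\log M$, $\log|\U|$ and $\log(1/\beta)$ are at most $\polylog m$.}
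\label{tab:regimes}
\begin{tabular}{lll}
\toprule
Base algorithm & Deletions $k$ & Private space\\
\midrule
Arbitrary, $s\le m$ & $\tO(\sqrt{ms})$ & $\tO(\sqrt{ms})$\\
Arbitrary, $s=m^{o(1)}$ & $m^{o(1)}$ & $m^{o(1)}$\\
Arbitrary, $s=\polylog m$ & $\polylog m$ & $\tO(m^{1/L})$ for any constant $L$\\
Linear sketch & $\tO(s)$ & $\tO(s)$\\
\bottomrule
\end{tabular}
\end{table}

The framework of~\cite{GTZ26} releases the optimal loss of a problem but no solution. Ours releases both. If the base algorithm can estimate the cost of any given solution, then at every time we output a solution that is $(1+\gamma)$-optimal once $k$ records are set aside (Theorem~\ref{thm:main}).

With unlimited memory, $k$ does not depend on $s$. In sublinear memory it must, and our bound for linear sketches is optimal up to polylogarithmic factors.

\begin{theorem}\label{thm:lower}
There is a constant $c>0$ such that for all integers $1\le k\le cm/\log m$, some monotone order-invariant statistic with values in $\{0,1\}$ has the following properties. A deterministic linear sketch of $O(k\log m)$ bits computes it exactly. Every $(1,1/20)$-differentially private one-pass mechanism that meets the accuracy guarantee of Theorem~\ref{thm:intro} at time $m$, with this $k$, $\gamma=1/5$ and $\beta=1/20$, uses $\Omega(m)$ bits.
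\end{theorem}

Our transformation has three limitations. It compares memory states of the base algorithm, which in general takes time exponential in $s$. It does not cover order-dependent statistics such as longest increasing subsequence. Finally, for nonlinear algorithms we do not know whether $k$ and the space can both be $\poly(s,\log m)$. When the sensitivity is already small, the bounds of~\cite{GTZ26} are better than ours.

\subsection{Applications}
Section~\ref{sec:apps} treats regression, low-rank approximation, clustering and union volume. In each case the worst-case additive error of~\cite{GTZ26} is replaced by the effect of deleting a few records that are actually present. For regression loss and low-rank approximation loss, the mechanism runs in polynomial time.

\subsection{Framework Overview}
We place a randomized \emph{filter} in front of the base algorithm. It withholds at most $k$ records at any time and forwards the rest. We show that the expectation of $\ln(1+F)$ on the forwarded records has very small sensitivity. Averaging independent copies estimates this expectation, and standard private mechanisms then apply.

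\paragraph{Small memory limits influence.}
Feed the base algorithm a list of records, omitting each according to a fair coin. An $s$-bit state carries at most $s$ bits of information about the coins. So all but $O(s/\eta^2)$ coins change the distribution of the state by at most $\eta$. A record with such a coin is hidden by the random omission of the others, whatever is fed afterward. Since $F$ is order-invariant, its effect on $F$ is hidden wherever the remaining records occur in the stream. We may forward this record safely as long as the randomness that hides it stays in place.

\paragraph{Recycling the randomness.}
Doing this in every block of the stream would omit too many records. We therefore treat the whole random omission pattern of a block as one object and apply the same argument to a group of blocks. A few patterns hide most of the others, and the records omitted by a hidden pattern can be forwarded after all. Repeating over $L$ levels leaves at most $K^L$ omissions.

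\paragraph{Keeping the selection stable.}
One record could change which patterns are retained, and so affect many other records. To prevent this, each pattern is tested only against a sparse random sample of the others. With high probability the pattern containing a given record is never sampled, and then it has no effect on the other tests.

\subsection{Related Work}

\paragraph{Black-box privatization of streaming algorithms.}
Our starting point is~\cite{GTZ26}, which combines tunable approximation~\cite{BGMZ23} with geometric thresholds~\cite{FHO21}. Cohen, Gribelyuk, Manurangsi and Stemmer~\cite{CGMS26} handle adaptive turnstile streams for linearly sketchable functions that satisfy an approximate triangle inequality. All of these assume small sensitivity. Chaturvedi, Henzinger and Upadhyay~\cite{CHU26} reduce continual optimization to a batch algorithm that is already private. Dickens, Thaler and Ting~\cite{DTT22} derive privacy from order invariance for cardinality sketches.

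\paragraph{Privacy without a sensitivity bound.}
The deletion benchmark is that of the shifted inverse mechanism of Fang, Dong and Yi~\cite{FDY22}, extended to nonmonotone functions by Linder, Raskhodnikova, Smith and Steinke~\cite{LRSS25}. Sample-and-aggregate~\cite{NRS07} works in a stream, but evaluates $F$ on only a small fraction of the data. The tradeoff between data use and the number of evaluations is studied in~\cite{SS26,BLMS26}. The lower bounds there concern mechanisms that see only function values, and do not limit the space of ours.

\paragraph{Space lower bounds.}
Privacy is known to increase space under cryptographic assumptions~\cite{DSWZ23}, and unconditionally for user-level continual release~\cite{ELM26}. Theorem~\ref{thm:lower} concerns a single release with event-level privacy, under the deletion benchmark.

\paragraph{Techniques.}
Lemma~\ref{lem:info} is a standard information bound, called distributional stability in~\cite{Dru15}. Lemma~\ref{lem:overflow} uses the sampling argument of~\cite{Cla95,GW01}, and our tree follows the merge-and-reduce method~\cite{BS80}. The lazy resampling in Algorithm~\ref{alg:track} and its potential analysis follow~\cite{AFKT23,LWY26}. Pure privacy from a concentrated estimator appears in~\cite{Tet24}. Appendix~\ref{app:gram} uses online leverage scores~\cite{CMP16} and a pseudodeterminant bound as in~\cite{WY22}; leverage filtering was used for offline private regression in~\cite{BHH24}. Our contribution is the filter and the proof that it is stable.

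\section{Preliminaries}\label{sec:prelim}
A stream is an element of $(\U\cup\{\bot\})^m$, fixed in advance, where $m,|\U|\ge2$. Two streams are \emph{neighbors} if they differ in one position and one of them has $\bot$ there. We write $D_t$ for the multiset of non-null entries among the first $t$, and use $+$, $-$ and $\subseteq$ for multiset operations.

\begin{definition}[Differential privacy]
A mechanism $\mathcal M$ is $(\eps,\delta)$-differentially private if $\Pr[\mathcal M(D)\in\mathcal S]\le e^\eps\Pr[\mathcal M(D')\in\mathcal S]+\delta$ for all neighbors $D,D'$ and all measurable sets $\mathcal S$ of complete output sequences. We omit $\delta$ when it is zero.
\end{definition}

\begin{definition}[Objectives and statistics]
An \emph{objective} assigns a cost $F(X,\theta)\in[0,M]$ to every multiset $X$ of at most $m$ records and every $\theta$ in a finite set $\Theta$ of solutions. We take $M\ge2$. It is \emph{monotone} if $X\subseteq X'$ implies $F(X,\theta)\le F(X',\theta)$. Put $\OPT_t=\min_\theta F(D_t,\theta)$, and define $\Fl(X,\theta)$ as above for each fixed $\theta$. An order-invariant \emph{statistic} is the case $|\Theta|=1$.
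\end{definition}

\begin{definition}[Tunable algorithm]\label{def:tunable}
A streaming algorithm $\A$ is tunable for $F$ if the following holds for every $\alpha\in(0,1/2]$. For every fixed sequence of at most $m$ records, with multiset $X$, and every fixed $\theta$, its final state yields an estimate $\widehat F$ with
\[
\Pr\bigl[\,|\widehat F-F(X,\theta)|\le\alpha(1+F(X,\theta))\,\bigr]\ge1-\alpha .
\]
It is a \emph{linear sketch} if its state consists of an initial random seed $\rho$ and a sum $\sum_{e\in X}h_\rho(e)$ in an abelian group.
\end{definition}

\paragraph{Space model.}
The bound $s(\alpha)\ge\log_2m$ counts all bits used by $\A$, including seeds, counters and working memory. Estimates are functions of the state and $\theta$. We count working memory for our mechanism as well. As in~\cite{GTZ26}, the noise is real-valued; it needs only $O(1)$ real registers. Solutions are encoded by $O(\log|\Theta|)$ bits.

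\paragraph{AboveThreshold.}
With parameter $\lambda'$, this mechanism adds $\Lap(2/\lambda')$ to a threshold and independent $\Lap(4/\lambda')$ noise to each of at most $m$ queries. It \emph{fires} at the first noisy query that reaches the noisy threshold. We use two standard facts~\cite{DR14}. Changing each query by at most $u$ changes the probability of each outcome by a factor of at most $e^{\lambda'u}$. Also, except with probability $(m+1)e^{-H}$, the total noise in every comparison is at most $6H/\lambda'$ in absolute value.

\paragraph{Commonly used parameters.}
Given $\eps,\gamma,\beta\in(0,1]$, we fix the following quantities in order.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{ll}
\toprule
Parameters & Role\\
\midrule
$\omega=\ln(1+M)$,\quad $H=\ln(8(m+1)^2|\Theta|/\beta)$ & range and tail bound\\
$\lambda=4\omega(H+4)/\gamma$,\quad $\lambda'=12\lambda H$ & inverse noise scales\\
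$N=\lceil32\lambda\rceil$,\quad $\Lambda=N(3\lambda+2\lambda')$ & number of phases, privacy cost\\
$\Delta=\eps/(6\Lambda)$ & target sensitivity\\
$\xi=\eps\beta e^{-\Lambda}/8$,\quad $n=\lceil2\Delta^{-2}\ln(2m|\Theta|/\xi)\rceil$ & number of copies\\
$J=\lceil\log_2m\rceil+1$,\quad $\eta=\Delta/(18J)$ & sampling rounds, influence threshold\\
\midrule
$s=s(\eta/3)$,\quad $d=2s/\eta^2$,\quad $K=\lceil(2dJ+d/\eta)/\eta\rceil$ & base space, capacity of a node\\
\bottomrule
\end{tabular}
\end{center}
The quantities $n$, $1/\eta$ and $K/s$ are polynomial in $1/\eps$, $1/\gamma$, $\log M$ and $\log(m|\Theta|/\beta)$.

\section{Framework and Analysis}\label{sec:framework}

\paragraph{Scores.}
Let $g_\theta(X)=\ln(1+F(X,\theta))/\omega\in[0,1]$. Run $\A$ with $\alpha=\eta/3$, clip its estimate to $[0,M]$, and put $\widehat g_\theta=\ln(1+\widehat F)/\omega$. When the estimate succeeds, $|\widehat g_\theta-g_\theta(X)|\le2\alpha$. Hence, for every ordering of $X$,
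\begin{equation}\label{eq:bias}
|\E\,\widehat g_\theta-g_\theta(X)|\le3\alpha=\eta .
\end{equation}

\paragraph{Bundles and influence.}
A \emph{bundle} is a list $W$ of records together with a distribution $\mu$ on its sublists. Let $Q$ be an ordered set of bundles $(W_j,\mu_j)$ with at most $m$ records in total. The \emph{experiment on $Q$} draws independent fair bits $z_j$ and independent sublists $S_j\sim\mu_j$. It then runs a fresh copy of $\A$ on the lists $W_j-z_jS_j$ in order. Let $\sigma$ be the final state. The \emph{influence} $\Inf_i(Q)$ is the total variation distance between the laws of $\sigma$ given $z_i=0$ and given $z_i=1$.

The procedure $\textsc{Test}(i,Q)$ estimates this distance and \emph{accepts} if the estimate is at most $2\eta$. It goes through the $2^s$ states one at a time, estimating both conditional probabilities of each from $n_0=\lceil(2^smJ^2/\eta^2)^2\rceil$ fresh simulations. This uses $O(s+\log(m/\eta))$ bits beyond the bundles. The expected error is at most $2^s/\sqrt{n_0}$. By Markov's inequality, the error exceeds $\eta$ with probability at most $\eta/(mJ^2)$.

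\paragraph{The filter.}
Fix $L$ with $K^{L(L-1)/2}\le m$ and let $b=m^{1/L}K^{(L-1)/2}$. Then $K^{L-1}\le b\le m$, and so $L\le J$. The numbers $B_j=\lceil b/K^{j-1}\rceil$, for $1\le j\le L$, satisfy
\begin{equation}\label{eq:arity}
B_j\le m,\qquad B_jK^{j-1}\le2b,\qquad B_1\cdots B_L\ge m .
\end{equation}
Build a tree whose leaves, at level $0$, are the $m$ positions. A node at level $j$ has $B_j$ consecutive children, except that the last node may have fewer. There is a single root at level $L$.

A node $v$ is \emph{complete} once its last position has been read. Let $X_v$ be the multiset of records at its positions. A complete node has a bundle $(W_v,\mu_v)$ and a \emph{withheld list} $S_v$, with $S_v\subseteq W_v\subseteq X_v$. At a leaf, $S_v=W_v=X_v$ and $\mu_v$ is the point mass on $W_v$. When an internal node becomes complete, we run Algorithm~\ref{alg:reduce} and then discard its children.

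\begin{algorithm}[H]
\caption{$\textsc{Reduce}(v)$}\label{alg:reduce}
\begin{algorithmic}[1]
\State $A\gets$ the children of $v$;\quad $C\gets\emptyset$;\quad draw a fair bit $z_i$ for each child $i$
\For{$\ell=1,\dots,J$}
\State Form $R_\ell$ by sampling each member of $A$ independently with probability $p_\ell=\eta2^{\ell-J}$
\State Move $R_\ell$ from $A$ to $C$
\State Remove from $A$ every $i$ for which $\textsc{Test}(i,R_\ell\cup\{i\})$ accepts
\EndFor
\If{$|A|+|C|>K$} $A\gets\emptyset$;\ $C\gets\emptyset$ \Comment{overflow}
\EndIf
\State $W_v\gets\sum_{i\in A\cup C}W_i$;\quad $S_v\gets\sum_{i\in A}S_i+\sum_{i\in C}z_iS_i$
\State $\mu_v\gets$ the law of this expression for $S_v$, with independent fair bits and independent $S_i\sim\mu_i$
\State Forward the records $\bigl(\sum_{i\text{ child of }v}S_i\bigr)-S_v$ to the base algorithm
\end{algorithmic}
\end{algorithm}

We store $\mu_v$ as a tree of depth at most $L$ over the records of $W_v$, marking which edges carry a bit. This takes $O(L)$ bits per record. Let $Y_t$ be the multiset forwarded by time $t$, so that $Y_1\subseteq Y_2\subseteq\cdots$.

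To take a \emph{snapshot} at time $t$, copy the filter and the base algorithm, and cut the tree off after position $t$. On the copy, run \textsc{Reduce} at the unfinished nodes from the bottom up. Let $Y_t^*\supseteq Y_t$ be the multiset that the copy of the base algorithm has then received.

\paragraph{The mechanism.}
Run $n$ independent filters, each feeding its own independent copy of $\A$. Let $q_t(\theta)$ be the average of their scores $\widehat g_\theta$ at time $t$. This can be recomputed from the $n$ states whenever it is needed. Its target value is
\[
G_t(\theta)=\E\,g_\theta(Y_t).
\]
For a monotone statistic we use snapshots instead. In that case $q_t$ is the largest average snapshot score seen up to time $t$, and $G_t=\max_{\tau\le t}\E\,g(Y^*_\tau)$. In both cases the output is produced by Algorithm~\ref{alg:track}, which accesses the stream only through $q$.

\begin{algorithm}[H]
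\caption{$\textsc{Track}(q)$}\label{alg:track}
\begin{algorithmic}[1]
\For{$t=1,\dots,m$}
\If{a phase is active}
\State Submit $q_t(\theta)-q_\tau(\theta)$ to its \textsc{AboveThreshold}, and end the phase if it fires
\EndIf
\If{no phase is active and fewer than $N$ phases have begun}
\State Begin a phase: set $\tau\gets t$ and draw $\theta$ with probability proportional to $e^{-\lambda q_\tau(\theta)}$
\State Store $q_\tau(\theta)$ and set $Z\gets q_\tau(\theta)+\Lap(1/\lambda)$
\State Start \textsc{AboveThreshold} with threshold $2/\lambda$ and parameter $\lambda'$
\EndIf
\State Output $\theta_t\gets\theta$ and $V_t\gets e^{\omega Z}-1$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Stability of the Filter}
We first show that a bundle of low influence has little effect on the score, whatever other records are present.

\begin{lemma}[Influence bounds the effect on the score]\label{lem:future}
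Let $X^{(a)}$ be the multiset fed in the experiment on $Q$, conditioned on $z_i=a$. For every $\theta$ and every multiset $y$ with $|y|+\sum_{j\in Q}|W_j|\le m$,
\[
\bigl|\E\,g_\theta(X^{(0)}+y)-\E\,g_\theta(X^{(1)}+y)\bigr|\le\Inf_i(Q)+2\eta .
\]
\end{lemma}
\begin{proof}
Continue both runs by feeding $y$, and compute $\widehat g_\theta\in[0,1]$. This applies the same randomized map to the two states, so the expected scores differ by at most $\Inf_i(Q)$. The input sequences are independent of the coins of $\A$, so \eqref{eq:bias} applies to each run.
\end{proof}

\begin{lemma}[Few bundles have high influence]\label{lem:info}
In the experiment on $Q$, the mutual information satisfies $I(z_i;\sigma)\ge\Inf_i(Q)^2/2$. At most $d$ members of $Q$ have influence greater than $\eta$.
\end{lemma}
\begin{proof}
Each of the two conditional laws of $\sigma$ is at distance $\Inf_i(Q)/2$ from their average. Pinsker's inequality gives the first claim, with information measured in nats. Since the bits are independent, $\sum_iI(z_i;\sigma)\le I((z_i)_i;\sigma)\le\Ent(\sigma)\le s$, where $\Ent$ is entropy. Thus $\sum_i\Inf_i(Q)^2\le2s=d\eta^2$.
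\end{proof}

For the next two lemmas we use \emph{ideal tests}, in which the estimate is moved to the nearest point within $\eta$ of the true influence. An ideal test accepts only if the influence is at most $3\eta$, and rejects only if it exceeds $\eta$.

\begin{lemma}[Overflow is rare]\label{lem:overflow}
With ideal tests and any child bundles, \textsc{Reduce} overflows with probability at most $\eta$.
\end{lemma}
\begin{proof}
Condition on $A$ at the start of round $\ell$. For $i\in A$, let $a_i$ be the probability that $\Inf_i(R_\ell\cup\{i\})>\eta$. This event is independent of whether $i\in R_\ell$. By Lemma~\ref{lem:info},
\[
p_\ell\sum_{i\in A}a_i=\E\,\bigl|\{i\in R_\ell:\Inf_i(R_\ell)>\eta\}\bigr|\le d .
\]
A child stays in $A$ only if its event occurs. So after round $\ell$ we have $\E|A|\le d/p_\ell$, and hence $\E|R_{\ell+1}|\le2d$. Also $\E|R_1|\le mp_1\le1$. At the end, $\E(|C|+|A|)\le2dJ+d/\eta\le\eta K$. Markov's inequality completes the proof.
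\end{proof}

For a node $v$ covering $m_v$ positions, put $Y_v=X_v-S_v$. Fix two neighboring streams, and use primes for the second. Define
\[
\delta_v=\max_{\theta,\ |y|\le m-m_v}\bigl|\E\,g_\theta(Y_v+y)-\E\,g_\theta(Y_v'+y)\bigr| ,
\]
where the expectations are over all coins of the filter.

\begin{lemma}[Stability of a node]\label{lem:node}
With ideal tests, a node $v$ at level $j$ that contains the differing position has $\delta_v\le16j\eta$. This also holds in a tree that has been cut off.
\end{lemma}
\begin{proof}
At a leaf, $Y_v=Y_v'=\emptyset$. Let $v$ be internal and let $i$ be its child containing the differing position. It suffices to show that $\delta_v\le\delta_i+16\eta$.

Assign sampling coins and test coins in advance to every pair consisting of a child and a round. The \emph{reference run} executes $\textsc{Reduce}(v)$ with these coins and the same bits, but without child $i$ and without the overflow rule. If it ends with sets $A^\circ$ and $C^\circ$, put
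\[
O=\sum_{u\ne i}X_u-\sum_{u\in A^\circ}S_u-\sum_{u\in C^\circ}z_uS_u .
\]
This multiset is independent of $Y_i$, has the same law under both streams, and has at most $m_v-m_i$ elements. Fix $\theta$ and $y$ with $|y|\le m-m_v$, and write $g=g_\theta$. Conditioning on $O$ gives
\begin{equation}\label{eq:child}
|\E\,g(Y_i+O+y)-\E\,g(Y_i'+O+y)|\le\delta_i .
\end{equation}
We claim that, under either stream,
\begin{equation}\label{eq:hybrid}
|\E\,g(Y_v+y)-\E\,g(Y_i+O+y)|\le8\eta .
\end{equation}

Condition on all sampling and test coins at $v$ and below. Tests see the bundles but never the actual bits or withheld lists. The conditioning therefore fixes every bundle and every set $A$, $C$ and $R_\ell$, while the bits remain independent and fair. By induction on the level, the withheld lists of the children are independent with $S_u\sim\mu_u$.

Call the conditioning \emph{good} if none of the $J$ sampling coins of $i$ selects it and $v$ does not overflow. It fails to be good with probability at most $\sum_\ell p_\ell+\eta\le3\eta$, by Lemma~\ref{lem:overflow}. Suppose that it is good. Then $i$ takes part in no test of another child, so the real run treats the other children exactly as the reference run does. There are two cases.

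If $i$ remains in $A$, then $Y_v=Y_i+O$, and the two conditional expectations agree.

Otherwise $i$ is accepted in some round $\ell$. Then $Y_v=X_i+O$ and $\Inf_i(R_\ell\cup\{i\})\le3\eta$. Since $R_\ell\subseteq C^\circ$, we can write
\begin{align*}
Y_v+y&=W_i+\sum_{u\in R_\ell}(W_u-z_uS_u)+\widetilde y,\\
Y_i+O+y&=(W_i-S_i)+\sum_{u\in R_\ell}(W_u-z_uS_u)+\widetilde y .
\end{align*}
Here $\widetilde y$ is a multiset independent of $S_i$ and of $(z_u,S_u)_{u\in R_\ell}$, and $|\widetilde y|+|W_i|+\sum_{u\in R_\ell}|W_u|\le m$. Conditioned on $\widetilde y$, these are the two multisets in Lemma~\ref{lem:future} for $Q=R_\ell\cup\{i\}$. Their expected scores differ by at most $5\eta$.

As $g\in[0,1]$, conditionings that are not good contribute at most $3\eta$. This proves \eqref{eq:hybrid}. Applying it to both streams and using \eqref{eq:child} gives $\delta_v\le\delta_i+16\eta$. The only property of the tree that we used is that each node has at most $m$ children.
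\end{proof}

\begin{proposition}[Filter guarantees]\label{prop:filter}
The filter, with its actual tests, always stores $O(Lb)$ records and satisfies $|D_t-Y_t|\le2Lb$ and $|D_t-Y_t^*|\le\min\{K^L,2Lb\}$. For all $t$ and $\theta$, each of $\E\,g_\theta(Y_t)$ and $\E\,g_\theta(Y_t^*)$ changes by at most $\Delta$ between neighboring streams.
\end{proposition}
\begin{proof}
The overflow rule ensures that $|W_v|\le K^j$ at level $j$. At most $B_j$ nodes of level $j-1$ are stored at once, and a node's records come from its children. So \eqref{eq:arity} gives the bounds on storage and on $|D_t-Y_t|$. A snapshot withholds only the list of its root, which has at most $K^L$ records.

The multiset $Y_t$ is the sum of the independent multisets $Y_v$ over the maximal complete nodes. At most one of these nodes contains the differing position. With ideal tests, conditioning on the other nodes and applying Lemma~\ref{lem:node} bounds the change by $16L\eta$. For $Y_t^*$, apply the lemma to the root of the snapshot.

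Each of $Y_t$ and $Y_t^*$ depends on at most $mLJ\le mJ^2$ tests. The actual and ideal runs therefore agree except with probability $\eta$, under either stream. The total change is at most $16L\eta+2\eta\le\Delta$.
\end{proof}

\subsection{Privacy}
Regard $q$ and $G$ as arrays indexed by $(t,\theta)$, with entries in $[0,1]$. Each filter is independent of the copy of $\A$ that it feeds. By \eqref{eq:bias}, each average score has bias at most $\eta\le\Delta/2$. Hoeffding's inequality and Proposition~\ref{prop:filter} now give, for neighboring streams,
\begin{equation}\label{eq:conc}
\Pr[\|q-G\|_\infty>\Delta]\le2m|\Theta|e^{-n\Delta^2/2}\le\xi,
\qquad \|G-G'\|_\infty\le\Delta .
\end{equation}
Taking running maxima does not increase $\ell_\infty$ distances, so \eqref{eq:conc} also holds when we use snapshots.

\begin{theorem}[Privacy]\label{thm:privacy}
The mechanism is $\eps$-differentially private.
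\end{theorem}
\begin{proof}
Fix a set of output sequences, and let $\pi(a)$ be its probability under $\textsc{Track}(a)$ for a fixed array $a$. Suppose that $\|a-a'\|_\infty=u$. Given the earlier outputs and firing times, one phase has privacy loss at most $2\lambda u$ from the draw of $\theta$, $\lambda u$ from $Z$, and $2\lambda'u$ from \textsc{AboveThreshold}. Composing $N$ phases gives $\pi(a)\le e^{\Lambda u}\pi(a')$.

We always have $\|q-G\|_\infty\le1$. Together with \eqref{eq:conc}, this gives
\[
\E\,\pi(q)\le(e^{\Lambda\Delta}+\xi e^\Lambda)\,\pi(G),\qquad
\pi(G)\le e^{\Lambda\Delta}\pi(G'),\qquad
\E\,\pi(q')\ge(1-\xi)e^{-\Lambda\Delta}\pi(G').
\]
Since $\Lambda\Delta=\eps/6$ and $\xi e^\Lambda\le\eps/8$,
\[
\E\,\pi(q)\le e^{\eps/2}\,\frac{1+\eps/8}{1-\eps/8}\,\E\,\pi(q')\le e^\eps\,\E\,\pi(q').\qedhere
\]
\end{proof}

\subsection{Accuracy}
Suppose that $F$ is monotone. Then $G_t(\theta)$ is nondecreasing in $t$, either because the $Y_t$ are nested or because $G_t$ is a running maximum. Let $k$ be the relevant bound from Proposition~\ref{prop:filter}. The base algorithm receives a submultiset of $D_t$ that lacks at most $k$ records, so
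\begin{equation}\label{eq:sandwich}
\ln(1+\Fl(D_t,\theta))\le\omega G_t(\theta)\le\ln(1+F(D_t,\theta)).
\end{equation}
For a running maximum, the upper bound uses $F(D_\tau)\le F(D_t)$ for $\tau\le t$.

\begin{lemma}[Accuracy of \textsc{Track}]\label{lem:track}
Let $\zeta=(H+4)/\lambda=\gamma/(4\omega)$, and let $Z_t$ be the value of $Z$ at time $t$. With probability at least $1-\beta$, for all $t$,
\[
G_t(\theta_t)\le\min_\theta G_t(\theta)+\zeta
\qquad\text{and}\qquad
|Z_t-G_t(\theta_t)|\le\zeta .
\]
\end{lemma}
\begin{proof}
Fix $q$ with $\|q-G\|_\infty\le\Delta$, which excludes probability at most $\beta/8$. Note that $\Delta\le1/(4\lambda)$. Let $\mathcal E$ be the event that in every phase,
\[
q_\tau(\theta)\le\min_{\theta'}q_\tau(\theta')+H/\lambda,\qquad |Z-q_\tau(\theta)|\le H/\lambda,
\]
and every comparison has noise at most $6H/\lambda'=1/(2\lambda)$. There are at most $m$ phases, so $\mathcal E$ fails with probability at most $m(|\Theta|+m+2)e^{-H}\le\beta/4$.

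Assume $\mathcal E$, and consider a phase that starts at $\tau$ with solution $\theta$. If it is still active at time $t$, then $G_t(\theta)-G_\tau(\theta)\le5/(2\lambda)+2\Delta\le3/\lambda$. Also $G_\tau(\theta)\le\min_{\theta'}G_\tau(\theta')+(H+1)/\lambda$ and $|Z-G_\tau(\theta)|\le(H+1)/\lambda$. Since $G$ is nondecreasing, both claims hold at time $t$. If instead the phase ends at time $t$, then
\begin{equation}\label{eq:fire}
G_t(\theta)-G_\tau(\theta)\ge3/(2\lambda)-2\Delta\ge1/\lambda .
\end{equation}

It remains to show that the $N$ phases are unlikely to all end. The potential $\Phi_t=\sum_\theta e^{-\lambda G_t(\theta)}$ is nonincreasing, and $\Phi_m\ge e^{-\lambda}\Phi_1$. For a phase starting at $\tau$, let $\tau^*$ be the last time with $\Phi_{\tau^*}\ge\frac78\Phi_\tau$. Call the phase \emph{lucky} if its solution satisfies $G_{\tau^*}(\theta)-G_\tau(\theta)<1/\lambda$.

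Let $u$ be the mass of the unlucky solutions under the distribution proportional to $e^{-\lambda G_\tau(\theta)}$. Then $7/8\le1-u(1-1/e)$, so $u<1/5$. Under the actual distribution their mass is at most $e^{2\lambda\Delta}u<1/2$. Thus each phase is lucky with probability at least $1/2$, given the past. Count phases that never begin as lucky. By Azuma's inequality, more than $N/4\ge8\lambda$ of the $N$ phases are lucky, except with probability $e^{-N/8}\le\beta/8$.

On $\mathcal E$, inequality \eqref{eq:fire} shows that a lucky phase can end only after $\tau^*$. By then $\Phi$ has dropped below $\frac78\Phi_\tau$. So at most $\lambda/\ln(8/7)<8\lambda$ lucky phases end. Hence not all $N$ phases end, and every output comes from an active phase.
\end{proof}

\subsection{Main Result}

\begin{theorem}\label{thm:main}
Let $F$ be a monotone objective with a tunable algorithm. Take the parameters of Section~\ref{sec:prelim}, and $L$ and $b$ as above. Put $k=2Lb$, or $k=\min\{K^L,2Lb\}$ if $|\Theta|=1$. The mechanism satisfies:
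\begin{enumerate}
\item \textbf{Privacy.} The sequence $(\theta_t,V_t)_{t\le m}$ is $\eps$-differentially private.
\item \textbf{Accuracy.} With probability at least $1-\beta$, for all $t$,
\begin{gather*}
\Fl(D_t,\theta_t)\le(1+\gamma)\OPT_t+\gamma,\\
(1-\gamma)\Fl(D_t,\theta_t)-\gamma\le V_t\le(1+\gamma)\OPT_t+\gamma .
\end{gather*}
\item \textbf{Space.} It uses $O\bigl(n\,(Lb\,(L+\log|\U|)+s)\bigr)$ bits.
\end{enumerate}
For a linear sketch, the same holds with $k=K$ and $O(n(K\log|\U|+s))$ bits.
\end{theorem}
\begin{proof}
Privacy is Theorem~\ref{thm:privacy}. By \eqref{eq:sandwich} and Lemma~\ref{lem:track},
\[
\ln(1+\Fl(D_t,\theta_t))\le\omega G_t(\theta_t)\le\ln(1+\OPT_t)+\gamma/4,
\qquad
|\ln(1+V_t)-\omega G_t(\theta_t)|\le\gamma/4 .
\]
Exponentiating, and using $e^{\gamma/2}\le1+\gamma$ and $e^{-\gamma/4}\ge1-\gamma$, gives the accuracy bounds. The space bound follows from Proposition~\ref{prop:filter}. The draw of $\theta$ is made by scanning $\Theta$, with $O(\log|\Theta|)=O(n)$ bits. For linear sketches, use Proposition~\ref{prop:linear} in place of Proposition~\ref{prop:filter}.
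\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:intro}]
For monotone $F$, take $|\Theta|=1$ in Theorem~\ref{thm:main}. For general $F$, let $q$ be the average snapshot score at time $m$ and let $G=\E\,g(Y_m^*)$. For a linear sketch, use the output $Y_m$ of the filter in Appendix~\ref{app:linear} instead. Release $V_m=e^{\omega Z}-1$, where $Z=q+\Lap(1/\lambda)$. Neither \eqref{eq:conc} nor the proof of Theorem~\ref{thm:privacy} uses monotonicity, so this is private. Moreover $\ln(1+\Fl(D_m))\le\omega G\le\ln(1+\Fu(D_m))$, and $|Z-G|\le\zeta$ except with probability $\xi+e^{-H}\le\beta$.
\end{proof}

For the first row of Table~\ref{tab:regimes}, take $L=2$, or $L=1$ if $K>m$. For the third row, take $L$ constant. For the second row, take the largest admissible $L$. Then $m<K^{L(L+1)/2}$ and $(L-1)^2\log_2K\le2\log_2m$, so
\[
b\le K^L\le K\cdot2^{\sqrt{2\log_2m\,\log_2K}},
\]
which is $m^{o(1)}$ whenever $K=m^{o(1)}$.

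\section{Applications}\label{sec:apps}
We return to four problems from~\cite{GTZ26}. Records are points, rows or axis-parallel boxes in dimension $r$, with integer coordinates of absolute value at most $R$. Their sensitivity can grow polynomially with $R$, whereas our $k$ depends only on $\log R$. In this section $\tO$ hides factors polynomial in $1/\eps$, $1/\gamma$ and $\log(mrR/\beta)$.

\begin{corollary}\label{cor:apps}
Each of the following has an $\eps$-differentially private continual-release mechanism with the accuracy guarantee of Theorem~\ref{thm:main}.
\begin{enumerate}
\item \textbf{Regression and low-rank approximation loss.} The optimal unconstrained least-squares loss, and the optimal squared Frobenius loss for any target rank, with $k=\tO(r^2)$. The space and update time are $\tO(\poly(r))$.
\item \textbf{Regression vectors.} A solution to unconstrained least squares, with $k$ and space $\tO(\poly(r))$.
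\item \textbf{Clustering.} The cost and a set of $h$ grid centers for $h$-median or $h$-means, with $k$ and space $m^{o(1)}$. Here $h$, $r$ and the factors hidden by $\tO$ are assumed to be $m^{o(1)}$.
\item \textbf{Union volume.} The volume of a union of boxes, with $k$ and space $\tO(\poly(r))$.
\end{enumerate}
\end{corollary}
\begin{proof}
All of these are monotone and order-invariant. Part 1 is proved in Appendix~\ref{app:gram}.

For part 2, the Gram matrix of the rows, including the label column, is a linear sketch that determines the cost of every vector. By Cramer's rule, some exact minimizer has rational coordinates of $O(r\log(mrR))$ bits. Let $\Theta$ consist of all such vectors. Then $\log|\Theta|$ and $\log M$ are $\tO(\poly(r))$.

For part 3, Chen~\cite{Che09} maintains in one pass a coreset that preserves the cost of every set of $h$ centers up to a factor $1\pm\alpha$, in $\poly(h,r,\log(mR),1/\alpha)$ space. Apply Theorem~\ref{thm:main} with the largest admissible $L$.

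For part 4, the volume is the number of nonzero entries in the vector that counts how often each unit cell is covered. This number has a linear sketch of $\poly(r,\log(mR),1/\alpha)$ bits~\cite{KNW10}.
\end{proof}

For union volume, the error beyond the factor $1\pm\gamma$ is thus at most $\gamma$ plus the total volume of the $k$ largest boxes that have appeared. For regression, the released value lies essentially between the true loss and the best loss attainable after discarding $\tO(r^2)$ observations. No assumption is made on the condition number or on the norm of the solution.

\appendix

\section{Linear Sketches}\label{app:linear}
For a linear sketch the tree is unnecessary. View a record as a bundle whose distribution always selects that record. The filter keeps a list $C$ of \emph{anchors}, initially empty, and runs $\textsc{Test}(e,C\cup\{e\})$ on each arriving record $e$.
\begin{itemize}
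\item If the test accepts, forward $e$.
\item If it rejects, discard $e$ with probability $1-\eta$. Otherwise append $e$ to $C$, draw a fair bit $z_e$, and forward $e$ if $z_e=0$.
\end{itemize}
After $K$ rejections, forward all later records without testing.

\begin{proposition}\label{prop:linear}
This filter stores at most $K$ records, and forwards nested multisets $Y_t$ with $|D_t-Y_t|\le K$. If $\A$ is a linear sketch, then $\E\,g_\theta(Y_t)$ changes by at most $9\eta\le\Delta$ between neighboring streams.
\end{proposition}
\begin{proof}
The first two claims follow from the limit on rejections. For the last, consider first the filter with ideal tests and no limit.

Let $\sigma_j$ be the state in the experiment on the first $j$ anchors. For either value of $z_j$, the state $\sigma_j$ is a bijective function of $\sigma_{j-1}$, since the seed is unchanged and the sum is translated. Hence $\Ent(\sigma_j\mid z_j)=\Ent(\sigma_{j-1})$. The $j$th anchor was rejected, so Lemma~\ref{lem:info} gives
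\[
\Ent(\sigma_j)-\Ent(\sigma_{j-1})=I(z_j;\sigma_j)>\eta^2/2 .
\]
There are therefore at most $d$ anchors. Each rejection creates an anchor with probability $\eta$, so the expected number of rejections is at most $d/\eta\le\eta K$. More than $K$ rejections occur with probability at most $\eta$.

Suppose that one stream has $e$ where the other has $\bot$, at a position no later than $t$. Couple all coins by position, and condition on the decisions up to and including the test of $e$. No decision depends on the bits of the anchors. If $e$ is rejected, then with probability $1-\eta$ it is discarded and the two runs coincide. If $e$ is accepted, all later decisions agree. The two forwarded multisets then consist of the same random subset of the earlier anchors, the same independent remainder, and $e$ in one run only. By Lemma~\ref{lem:future}, their expected scores differ by at most $5\eta$.

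Restoring the limit and the actual tests changes each of the two expectations by at most $2\eta$. The total change is at most $9\eta$.
\end{proof}

\section{The Number of Deletions Must Grow with the Space}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In this proof let $n=m-3k-1$ and $T=n+2k$. Choose a prime $p\in(2m,4m]$, and put $v_i=(1,i,\dots,i^{2k-1})\in\mathbb F_p^{2k}$ for $i\in[2n+2k]$. Any $2k$ of these vectors are linearly independent.

There are two kinds of \emph{data records}. A \emph{point} $i\in[2n]$ has vector $v_i$. A \emph{filler} $(j,a)\in[2k]\times\mathbb F_p$ has vector $av_{2n+j}$. There is also a \emph{query record} for each $i\in[2n]$. Let $X^\circ$ denote the data records of $X$. Set $F(X)=0$ if $X$ has no query record. Also set $F(X)=0$ if all its query records name the same $i$ and at least one of the following holds:
\begin{enumerate}
\item[(a)] $|X^\circ|<T-k$;
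\item[(b)] some multiset $S'$ of data records contains the point $i$, has $|X^\circ+S'|=T$, and makes the vectors of $X^\circ+S'$ sum to zero.
\end{enumerate}
In every other case set $F(X)=1$.

Deleting a record preserves $F=0$; in case (b), add a deleted data record to $S'$. So $F$ is monotone. The sketch stores $|X^\circ|$, the sum of the vectors, and the sums of $1$, $i$ and $i^2$ over the query records. The last three sums determine whether all queries name one index, and which. If (a) fails, then (b) can be checked by enumerating multisets of at most $k$ records. All of this takes $O(k\log m)$ bits.

We reduce from \textsc{Index}. Alice holds $x\in\{0,1\}^n$, and Bob holds $j$ and must output $x_j$. Any one-way protocol with error at most $1/3$ sends $\Omega(n)$ bits~\cite{KNR99}. Alice feeds the mechanism the points $2\ell-x_\ell$ for $\ell\in[n]$. She sends its memory and the sum of her vectors. Bob appends $2k$ fillers that make the sum zero, followed by $k+1$ query records for $i=2j-1$. The stream $D$ has length $m$, and it contains the point $i$ exactly when $x_j=1$.

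Suppose that $x_j=0$, and delete a multiset $S$ of at most $k$ records. A query remains, and (a) fails. If (b) held, then $S'$ and $S^\circ$ would have the same size and the same vector sum. Their difference would be a vanishing combination of at most $2k$ of the vectors $v_\ell$, in which $v_i$ has a coefficient between $1$ and $k$. This contradicts linear independence. Hence $\Fl(D_m)=1$, and $V_m\ge3/5$ with probability at least $19/20$.

Suppose that $x_j=1$. Replacing the point $i$ by $\bot$ gives a neighbor with $F=0$, witnessed by $S'=\{i\}$. On that neighbor, $V_m>1/2$ with probability at most $1/20$. By privacy, on $D$ this probability is at most $(e+1)/20<1/5$.

Bob thus learns $x_j$ by comparing $V_m$ with $1/2$. The memory has $\Omega(n)-O(k\log m)$ bits, which is $\Omega(m)$ when $c$ is small enough.
\end{proof}

\section{Regression and Low-Rank Loss in Polynomial Time}\label{app:gram}
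\begin{proof}[Proof of Corollary~\ref{cor:apps}, part 1]
Let $\Gamma(X)=\sum_{u\in X}uu^\top$. Both losses have the form $F(X)=\inf_{Q\in\mathcal Q}\operatorname{tr}(Q\,\Gamma(X))$ for a family $\mathcal Q$ of positive semidefinite matrices. For regression, $Q=(x,-1)(x,-1)^\top$. For low-rank approximation, $Q=I-\Pi$, where $\Pi$ is an orthogonal projection of the target rank. We may take $M=3mrR^2$. The base algorithm stores $\Gamma$ exactly and evaluates $F$ to the required accuracy in polynomial time.

Use the filter of Appendix~\ref{app:linear} with three changes. Accept $u$ if $uu^\top\preceq\eta\,\Gamma(C)$. Forward every anchor. Set the limit on rejections to $K=\lceil d/\eta^2\rceil$, where now $d=3r^2\ln M/\eta$. The proof of Proposition~\ref{prop:linear} uses only two properties of the test, which we check directly.

First, an accepted record changes the score by at most $5\eta$. Indeed, for every multiset $y$,
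\[
F(y+C)\le F(y+C+u)\le(1+\eta)F(y+C),
\]
so the score changes by at most $\eta$.

Second, there are at most $d$ anchors. A rejected $u$ either lies outside the range of $\Gamma(C)$, or lies in it and has $u^\top\Gamma(C)^+u>\eta$. Anchors of the first kind increase the rank, so there are at most $r$ of them. An anchor of the second kind multiplies the product of the nonzero eigenvalues of $\Gamma(C)$ by $1+u^\top\Gamma(C)^+u>1+\eta$. Up to sign, this product is a nonzero coefficient of the characteristic polynomial of an integer matrix, so it is at least $1$. It is at most $M^r$. Hence at most $2r\ln M/\eta$ such anchors arrive at each positive rank, and the total is at most $d$.

The conclusion of Proposition~\ref{prop:linear} therefore holds, and Theorem~\ref{thm:main} follows with $k=K=\tO(r^2)$. We may round $\eta$ down to the reciprocal of an integer, so that each test is an exact semidefiniteness check on a rational matrix. As $|\Theta|=1$, every step takes time $\tO(\poly(r))$.
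\end{proof}

\end{document}
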